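# How the Fisher Log-Barrier Helps Self-Play: Optimal Last-Iterate Convergence from Payoffs Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Cesani, Papini and Restelli proposed to enforce exploration in policy gradient methods with the log-determinant of the Fisher information, and analyzed this idea in bandits. We show that, for every agent with perfect recall, the gradient of this barrier has a closed form that does not depend on the environment. We then apply it to two-player zero-sum games of imperfect information, where each player observes only its own decisions and the payoff. The best previous rate at which the policies actually played approach equilibrium is $\widetilde O(t^{-1/4})$, and it was regarded as optimal. We prove that softmax REINFORCE with the Fisher barrier and an extragradient step attains $\widetilde O(t^{-1/3})$. A Newton variant, in which the players also signal through small changes of policy, attains $\widetilde O(t^{-1/2})$, which is optimal even for a two-armed bandit. Both guarantees hold at all episodes simultaneously, are polynomial in the size of the game, and need no coverage assumption. Both rates extend to irreducible Markov games.

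## 1 Introduction

Policy gradient (PG) methods such as REINFORCE [2] explore only through the randomness of their policy. When that randomness disappears, the Fisher information degenerates and learning can stall. Cesani, Papini and Restelli [1] therefore add the log-determinant of the Fisher matrix to the objective. In a bandit this is the usual log-barrier, and their algorithm, LB-SGB, has average-iterate sample complexity $O(\epsilon^{-5})$. They ask whether the Fisher barrier can be made tractable and provably correct in sequential problems, where it depends on how often states are visited.

Self-play under imperfect information is a demanding test of this proposal. Regularized PG methods perform well there in practice [4, 5]. However, each player must explore a whole decision tree, the opponent keeps changing, and gradient dynamics tend to rotate around equilibria. Even in matrix games, it is difficult to make the *current* policies converge when only payoffs are observed. The known rate has improved from $t^{-1/8}$ [6] to $t^{-1/5}$ [7] and then to $t^{-1/4}$ [8, 9]. The last rate was presented as the best possible for uncoupled players.

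We show that the Fisher barrier supplies both the exploration and the local stability that this problem needs, and that $t^{-1/4}$ is not the limit.

**Contributions.**

- We compute the Fisher barrier exactly under perfect recall. It is a weighted log-barrier whose weights count parameters (Proposition 4.1).
- We prove that extragradient REINFORCE with this barrier has last-iterate exploitability $\widetilde O(t^{-1/3})$ in every finite two-player zero-sum game with perfect recall (Theorem 6.1).
- We determine the minimax last-iterate rate for uncoupled players with payoff feedback. It is $t^{-1/2}$ up to logarithms (Theorem 6.2).
- We obtain both rates from a single trajectory of an irreducible Markov game (Theorem 6.3).

The main analytical step is to show that sampling noise enters each direction only in proportion to the damping that the extragradient step applies in that direction. All proofs are in Appendix C.

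## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Products, ratios and logarithms of vectors are entrywise. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides logarithms.

**Games.** We consider a finite game tree with two players, chance moves and perfect recall. Player $i$ acts at information sets $s\in\mathcal I_i$, each with $K_s\ge2$ actions. A pair $\sigma=(s,a)$ is a *sequence*. By perfect recall, $s$ determines the player's earlier sequences. We write $p(s)$ for the last of them, or $p(s)=\varnothing$ if there is none. A policy $\pi$ induces the *plan* [10]
$$x_i(\varnothing)=1,\qquad x_i(s,a)=x_i(p(s))\,\pi(a|s).$$
An episode ends at a leaf $o$ with a random payoff $R\in[0,1]$ of mean $r(o)$. Player 1 maximizes it and player 2 minimizes it. The expected payoff is bilinear, $J=x_1^\top Mx_2$, and the exploitability of a pair is
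$$\operatorname{Gap}(x)=\max_{x_1'}x_1'^\top Mx_2-\min_{x_2'}x_1^\top Mx_2'.$$
Let $N_0$ be the total number of sequences, and let $N\ge\max\{N_0,2\}$ be an integer. Matrix games and bandits are special cases.

**Uncoupled self-play.** In each episode, a player observes its own information sets, its own actions and $R$. It knows its own decision tree, the bound $N$, a confidence level $\delta$ and the episode number. It does not know the chance probabilities, the mean payoffs, or the opponent's actions or policy. There is no shared randomness and no message channel. We write $x^{(t)}$ for the pair played in episode $t$.

**Softmax policies.** We take $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. The score $\psi_i$ of an episode is the sum of $\nabla_{\theta_i}\log\pi_\theta(a|s)$ over the decisions of player $i$. The REINFORCE estimate $R\psi_i$ is unbiased for $\nabla_{\theta_i}J$. All gradients lie in the subspace $\mathcal V$ of vectors that sum to zero at each information set. We regard Jacobians in $\theta$ as operators on $\mathcal V$.

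## 3 Limitations of Existing Regularized Methods

This section is motivation only and is not used in the proofs.

**Limitations of the state-wise barrier.** Consider a chain of $H$ decisions between stopping and continuing, with payoff one only for continuing throughout. Apply the barrier of LB-SGB at each decision, starting from the uniform policy. No parameter moves before the first success, which takes $2^H$ episodes in expectation.

**Limitations of simultaneous gradient steps.** With step size $\alpha$ and regularization weight $\tau$, rotations are damped at rate about $\alpha\tau$, while each sample adds variance about $\alpha^2$. The squared error settles near $\alpha/\tau$. Accuracy $\tau$ then requires $\alpha\approx\tau^3$, and hence about $\tau^{-4}$ episodes.

**Information near equilibrium.** There is also an apparent statistical obstacle. Let the actions be $a,b\in\{\pm1\}$, with means $u,w$, and let the mean payoff be $\frac12+\frac14(a-c)b$ for an unknown $|c|\le\frac12$. The equilibrium is $u=c$, $w=0$. Player 1 sees $c$ only through the product $cw$. If $|w|\le\epsilon$ were fixed in advance, learning $c$ to accuracy $\epsilon$ would take $\epsilon^{-4}$ episodes.

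However, $w$ responds to the game. Player 2 can measure its gradient, which is proportional to $u-c$, in about $\epsilon^{-2}$ episodes. When it takes a gradient step, player 1 can measure the resulting $w$ in about $\epsilon^{-2}$ more. An extragradient step makes exactly this round trip.

## 4 How the Fisher Barrier Helps Exploration

**Spectral regularization.** As in [1], fix one logit at each information set to remove the redundancy of the softmax. Let $F_i=\mathbb E[\psi_i\psi_i^\top]$ be the Fisher matrix of a whole episode in the remaining parameters. Define
$$m(s,a)=1+\sum_{s'\in\mathcal I_i\text{ below }(s,a)}(K_{s'}-1),\qquad m(s)=\sum_a m(s,a).$$

**Proposition 4.1 (Fisher barrier).** *If every information set of player $i$ has positive probability, then*
$$\log\det F_i=B_i(\theta_i)+C_i,\qquad B_i(\theta_i)=\sum_{s\in\mathcal I_i}\sum_a m(s,a)\log\pi_\theta(a|s),$$
*where $C_i$ does not depend on $\theta_i$.*

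Thus $\partial B_i/\partial\theta(s,a)=m(s,a)-m(s)\pi_\theta(a|s)$ requires no estimation. In a bandit, $B_i$ is the barrier of LB-SGB. On the chain of Section 3, its maximizer reaches the end with probability $1/(H+1)$. We use $B_i$ from now on, so the positivity condition is not needed again.

**Stationarity and equilibrium.** For a weight $\tau>0$, which is $1/\eta$ in the notation of [1], put
$$\Phi_1=J+\tau B_1,\qquad\Phi_2=-J+\tau B_2,\qquad g=(\nabla_{\theta_1}\Phi_1,\nabla_{\theta_2}\Phi_2).$$

**Lemma 4.2 (Approximate equilibrium).** *If $\|g(\theta)\|_1\le\tau$, then $\operatorname{Gap}(x(\theta))\le N_0\tau$.*

No distribution-mismatch coefficient appears. It therefore suffices to decrease $\tau$ while keeping the gradient below it.

## 5 Log-Barrier Self-Play

**The LB-EG algorithm.** Each player starts from $\theta(s,a)=\log m(s,a)$, which maximizes its barrier. Let $\hat g_k(\theta)$ be the estimate of $g(\theta)$ at weight $\tau_k$, obtained by playing $\theta$ for $b_k$ episodes and averaging the REINFORCE estimates. For $k=k_0,k_0+1,\dots$, the players take the extragradient step [11]
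$$\theta_k'=\theta_k+\alpha\hat g_k(\theta_k),\qquad\theta_{k+1}=\theta_k+\alpha\hat g_k(\theta_k').\tag{1}$$
Each player computes only its own block. With $\ell_k=3\log(k/\delta)$, the parameters are
$$k_0=2\cdot10^7N^6,\quad\alpha=\frac1{32000N^{7/2}},\quad\tau_k=4000N^{5/2}\frac{k_0}k,\quad b_k=\Big\lceil10^9N^7\ell_k^2\frac{k^2}{k_0^2}\Big\rceil.\tag{2}$$

**Properties of the regularized game.** Write $\nabla g=P+S$. The symmetric part $P$ is block diagonal and contains each player's own Hessian. The skew-symmetric part $S$ contains the cross derivatives of $J$. The objectives are not concave in the logits, but they are locally concave wherever the gradient is small.

**Lemma 5.1 (Curvature).** *If $\|g(\theta)\|_1\le\tau/2$, then*
$$-2N^2\tau I\preceq P(\theta)\preceq-\frac{\tau}{2N}I.$$

For $\nu>0$, define $Q_\nu(S)=\nu(\nu I+S^\top S)^{-1}$. This matrix retains the directions that rotate at frequency below about $\sqrt\nu$.

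**Lemma 5.2 (Slow variation).** *If $\|\theta'-\theta\|\le N^{-1/2}$, then for every $\nu>0$,*
$$\|Q_\nu(S(\theta'))-Q_\nu(S(\theta))\|\le8N^{3/2}\|\theta'-\theta\|.$$

The constant does not depend on $\nu$. This lets us control the noise at every frequency scale, although the dynamics are nonlinear.

## 6 Convergence of Log-Barrier Self-Play

### 6.1 First-order updates

**Theorem 6.1 (Last-iterate rate of LB-EG).** *Suppose both players follow (1)–(2). With probability at least $1-\delta$, for all $t\ge1$,*
$$\operatorname{Gap}(x^{(t)})=O\bigg(N^8\Big(\frac{\log^2(Nt/\delta)}t\Big)^{1/3}\bigg).$$

The two players use the same constant step size and $O(N)$ memory. There are no projections, importance weights or averaged policies. A fixed opponent can be absorbed into chance, so the theorem also gives convergence to a best-response value against it.

### 6.2 The optimal rate

LB-EG needs about $1/\epsilon$ iterations of about $\epsilon^{-2}$ episodes each. Newton steps reduce the number of iterations to order $\log(1/\epsilon)$. The difficulty is that a player cannot see how its own moves affect the opponent's gradient, and every experiment must itself be close to equilibrium.

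Our second algorithm, LB-Newton (Appendix B.1), maintains a basis of safe perturbations for each player. The opponent measures their effect and reports it through the amplitudes of its own perturbations. When this signal is too weak to read, the interaction between the players is too weak to matter.

**Theorem 6.2 (Optimal last-iterate rate).** *Suppose both players follow LB-Newton. With probability at least $1-\delta$, for all $t\ge1$,*
$$\operatorname{Gap}(x^{(t)})=O\bigg(N^{14}\sqrt{\frac{\log\big(N\log(t+2)/\delta\big)}t}\bigg).$$

In a two-armed bandit the gap is the simple regret, whose minimax order is $t^{-1/2}$ [22, Ch. 33]. The exponent of $t$ therefore cannot be improved.

### 6.3 Markov games

Consider a zero-sum Markov game with finite state set $\mathcal X$, discount $\gamma$, rewards in $[0,1]$ and $K$ actions in total. The players follow one trajectory and observe the states, the rewards and their own actions. As in [12, 6], assume that under every stationary policy pair, from every state, the expected time until the next visit to any given state is at most $t_{\rm hit}$. Normalize values by $1-\gamma$, and define the gap as the largest exploitability over starting states.

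**Theorem 6.3 (Markov games).** *Let $N=\lceil2(K+1)/(1-\gamma)\rceil$. Run either algorithm at every state, with the critic of Appendix B.2. With probability at least $1-\delta$, at every time $t$, the stationary pair in use has gap*
$$\widetilde O\big(N^9(t_{\rm hit}/t)^{1/3}\big)\ \text{ for LB-EG},\qquad\widetilde O\big(N^{15}(t_{\rm hit}/t)^{1/2}\big)\ \text{ for LB-Newton}.$$

### 6.4 Discussion

**Table 1.** Last-iterate rates for uncoupled players with payoff feedback, up to logarithms.

| Reference | Games | Rate | Method |
|---|---|---|---|
| Cai et al. [6] | Matrix | $t^{-1/8}$ | Regularized mirror descent |
| Cai et al. [7] | Matrix | $t^{-1/5}$ | Reduction to averaging |
| Fiegel et al. [9] | Matrix, extensive form | $t^{-1/4}$ | Log-barrier mirror descent |
| **This work** | Matrix, extensive form | $t^{-1/3}$ | LB-EG |
| **This work** | Matrix, extensive form | $t^{-1/2}$ | LB-Newton |
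| Cai et al. [6] | Irreducible Markov | $t^{-1/(9+\epsilon)}$ | Mirror descent with a critic |
| Chen et al. [13] | Markov, with an ergodicity condition | $t^{-1/8}$ | Smoothed best response |
| **This work** | Irreducible Markov | $t^{-1/3}$, $t^{-1/2}$ | LB-EG, LB-Newton |

Fiegel et al. [8] state a $t^{-1/4}$ lower bound for uncoupled learners. Our theorems show that no such bound holds for all learners allowed by Section 2. That statement must therefore concern a narrower class or need revision. We do not examine its proof here.

Signaling through play is allowed by the protocol, but it is sometimes excluded from the notion of a natural learning rule [14]. Theorem 6.2 uses it. Theorem 6.1 uses only gradient steps and already improves on $t^{-1/4}$.

## 7 Conclusion

Under perfect recall, the Fisher barrier is explicit and removes the need for coverage. It leads to the optimal last-iterate rate in zero-sum self-play, and to the rate $t^{-1/3}$ with softmax gradient steps alone.

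Our improvements concern the dependence on $t$. The constants and powers of $N$ are large, and we report no experiments. We do not know whether first-order updates can attain $t^{-1/2}$. Finally, unrolling a finite-horizon Markov game into a tree can make $N$ exponential in the horizon. Theorem 6.3 avoids unrolling but assumes irreducibility, and removing that assumption at polynomial cost is left open.

## Appendix A. Detailed Related Works

**Barriers.** The Fisher regularizer is due to [1]. The principle that a gradient smaller than the barrier weight certifies near-optimality appears in [3], with a mismatch coefficient. The closest work on games is [9], which decreases a log-barrier along mirror descent and analyzes the residual in a dual norm. We share that strategy, which goes back to path-following methods [18]. LB-Newton is a short-step method of that family, implemented from private observations. A rate of $t^{-1/2}$ is obtained in [24] when the opponent's actions are also observed.

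**Policy gradient in games.** Independent PG with two timescales is analyzed in [15]. For imperfect information, [16] proves best-iterate convergence, and [17] analyzes alternating regularized PG. The slowly changing critic in Theorem 6.3 follows [12, 6].

**Extragradient methods.** Regularization of order $1/k$ is the anchoring idea of [19]. Fast stochastic rates for affine games, with constants that depend on conditioning, appear in [20]. Geometric scales of regularization are used in [21] to output a single point with small gradient. Our scales occur only in the analysis, and they control every point that is played.

## Appendix B. Algorithmic Details

For a vector $y$ indexed by the sequences and by $\varnothing$, define
$$\Gamma(y)=\sum_s\Big[\sum_ay(s,a)-y(p(s))\Big].$$
The sum runs over one player or both, according to context. We write $B=B_1+B_2$, and the proof of Proposition 4.1 shows that $B=\Gamma(\log x)$. A vector $z$ is *tangent* if $z(\varnothing)=0$ and $\sum_az(s,a)=z(p(s))$ for all $s$.

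### B.1 LB-Newton

Equip tangent vectors with the inner product $\langle z,w\rangle_x=\Gamma(zw/x^2)$, which is positive definite by (5) below. Each player uses its own orthonormal coordinates for this inner product. In these coordinates, let $\varphi_i$ be the derivative of $\Phi_i/\tau$ with respect to $x_i$. By Lemma C.1(b), $\varphi_i$ is a known linear transformation of the logit gradient, so REINFORCE estimates it.

Let $\widetilde M$ represent the form $z_1^\top Mz_2/\tau$ in the same coordinates, and put
$$L=\begin{pmatrix}I&-\widetilde M\\ \widetilde M^\top&I\end{pmatrix}=\begin{pmatrix}L_1&L_2\end{pmatrix}.$$
To first order, a move $z$ changes $\varphi$ by $-Lz$. Player $i$ stores a basis of its tangent space as the columns of a matrix $E_i$. The matrix $X_i=L_iE_i$ has two blocks: $E_i$ itself, and an unknown block $O_i$ in the opponent's coordinates.

Fix a small absolute constant $c>0$. For $k\ge0$ set
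$$h=\frac c{N^2},\quad\kappa=\frac{c^2}{N^3},\quad\tau_k=\frac2h(1-\kappa)^k,\quad\ell_k=\log\frac{8N^3(k+1)^2}\delta,\quad b_k=\Big\lceil\frac{36N^3\ell_k}{(\kappa^2h\tau_k)^2}\Big\rceil.$$
Start from the maximizer of $B$, with each $E_i$ orthonormal. Iteration $k$ consists of the following batches of $b_k$ episodes. Here $j$ denotes the opponent of $i$, and each step is done for both values of $i$.

1. **Measure.** Both players play $x$, and each forms its estimate $\hat\varphi_i$.
2. **Probe.** For each column $e$ of $E_i$, player $i$ plays $x_i+he$ while $j$ plays $x_j$. This changes $\varphi_j$ by exactly $-h$ times the corresponding column of $O_i$. By differencing, player $j$ obtains an estimate $\widehat O_i$.
3. **Signal.** For each entry $\chi$ of $\widehat O_i$ and $\hat\varphi_j$, clipped to $[-3,3]$, player $j$ repeats its own probes with amplitude $\chi h$. Player $i$ obtains an estimate $\widehat O_j^\chi$ of $\chi O_j$. It decodes $\chi$ as $\langle\widehat O_j^\chi,\widehat O_j\rangle_F/\|\widehat O_j\|_F^2$ if $\|\widehat O_j\|_F\ge\kappa$, and as zero otherwise.
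4. **Update.** From its own blocks and the decoded ones, player $i$ assembles estimates $\widehat X_i$ of $X_i$ and $\hat\varphi^{(i)}$ of $\varphi$. It sets
$$x_i\leftarrow x_i+E_i(\widehat X_i^\top\widehat X_i)^{-1}\widehat X_i^\top\hat\varphi^{(i)},\qquad E_i\leftarrow E_i(\widehat X_i^\top\widehat X_i)^{-1/2}.$$

Lists of probes and coordinates are padded with zeros to length $N$. The schedule thus depends only on $N$ and has at most $4N^3$ batches per iteration. If an operation is undefined or gives a non-positive plan, the player keeps its last policy forever. This does not happen on the event analyzed below.

### B.2 The critic for Markov games

Run one copy of the chosen algorithm at each state, with confidence $\delta/(3|\mathcal X|)$. During iteration $k$, a transition to $s'$ with reward $R$ gives the local payoff $(1-\gamma)R+\gamma V_k(s')$. A batch holds all policies fixed until every state has been visited $b_k$ times, and uses the first $b_k$ visits to each state.

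Start from $V=0$. Let $\widehat V_k(s)$ be the average local payoff at $s$ in the first batch of iteration $k$. Define $V_{k+1}(s)$ as the point closest to $\widehat V_k(s)$ in the interval $V_k(s)\pm N(\tau_k-\tau_{k+1})$. Both players see the same states and rewards, so they compute the same critic. Its values stay in $[0,1]$.

## Appendix C. Proofs

### C.1 Proofs for Section 4

**Proof of Proposition 4.1.** The scores of successive decisions are martingale differences, and no information set is visited twice. Hence $F_i$ is block diagonal. Its block at $s$ is the probability of reaching $s$ times the Fisher matrix of $\pi(\cdot|s)$. The latter has dimension $K_s-1$ and determinant $\prod_a\pi(a|s)$, by the matrix determinant lemma [1].

By perfect recall, the probability of reaching $s$ is $x_i(p(s))$ times a factor independent of $\theta_i$. Up to such terms,
$$\log\det F_i=\sum_s\Big[(K_s-1)\log x_i(p(s))+\sum_a\log\pi(a|s)\Big]=\Gamma(\log x_i).$$
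Expanding $\log x_i(p(s))$ along its path gives the weights $m(s,a)$. ∎

Let $U=\partial\log x/\partial\theta$ and $D=\partial x/\partial\theta=\operatorname{diag}(x)U$. Let $\Pi$ be the orthogonal projector onto $\mathcal V$. For $u=U\xi$ we have $u(\varnothing)=0$ and
$$u(s,a)=u(p(s))+\xi(s,a)-\sum_b\pi(b|s)\xi(s,b).\tag{3}$$
In particular, $\Pi U=\Pi$ and $U\Pi=U$. There are at most $N/2$ information sets, so each row of $U$ and each stacked score $(\psi_1,\psi_2)$ has norm at most $\sqrt N$. Thus $\|U\|\le N$.

**Lemma C.1.** *Fix a player.*

*(a) If $y\ge0$ and $y(p(s))\le\sum_ay(s,a)$ for all $s$, then $\Gamma(y)\ge\max_\sigma y(\sigma)-y(\varnothing)$.*

*(b) If $z$ is tangent, then $D(z/x)=z$. Hence a function of the plan with logit gradient $e$ has derivative $\langle e,z/x\rangle$ in the direction $z$.*

*Proof.* (a) Every bracket in $\Gamma(y)$ is nonnegative. Keep only the brackets on the path to $\sigma$. Each is at least $y(s,a)-y(p(s))$, where $a$ is the action on the path, and these differences telescope.

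(b) For $\xi=z/x$, tangency gives $\sum_b\pi(b|s)\xi(s,b)=\xi(p(s))$. Induction in (3) gives $U\xi=\xi$. ∎

**Proof of Lemma 4.2.** Fix a player with at least one information set. Let $e$ be its block of $g$ and let $d=\sum_s(K_s-1)$. For any other plan $x'$, put $y=x'/x$. Then $y(\varnothing)=1$ and $y(p(s))=\sum_a\pi(a|s)y(s,a)$, so $\Gamma(y)\ge\max y-1$.

The derivative of the barrier in the direction $x'-x$ is $\Gamma(y)-d$. The entries of $e$ sum to zero, and $J$ is linear in the player's plan. By Lemma C.1(b), the gain from switching to $x'$ is
$$\langle e,y\rangle-\tau(\Gamma(y)-d)\le(\|e\|_1-\tau)\max y+\tau(d+1)\le\tau(d+1).$$
The player has at least $d+1$ sequences. Summing over the players proves the claim. ∎

### C.2 Proofs for Section 5

**Proof of Lemma 5.1.** Fix a player, its gradient $e$ and a direction $\xi\in\mathcal V$. Put $u=U\xi$. Let $v_s$ be the variance of $\xi(s,\cdot)$ under $\pi(\cdot|s)$, and let $w(\sigma)$ be the sum of the $v_s$ along the path to $\sigma$.

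By (3), $u(s,\cdot)$ has mean $u(p(s))$ and variance $v_s$. So the bracket at $s$ in $\Gamma(u^2)$ is at least $v_s$. With Lemma C.1(a), this gives
$$\Gamma(u^2)\ge\max\{\|u\|_\infty^2,\|w\|_\infty\}.\tag{4}$$
Since $\|u\|\ge\|\Pi u\|=\|\xi\|$ and $\Gamma(u^2)\le\|u\|^2$, we obtain
$$\|\xi\|^2/N\le\Gamma(u^2)\le N^2\|\xi\|^2.\tag{5}$$
Along the line through $\theta$ in direction $\xi$, the plan has derivatives $\dot x=xu$ and $\ddot x=x(u^2-w)$, both tangent. The chain rule and Lemma C.1(b) give
$$\xi^\top P\xi=-\tau\Gamma(u^2)+\langle e,u^2-w\rangle.$$
Both $u^2$ and $w$ are nonnegative. By (4), the last term is at most $\|e\|_1\Gamma(u^2)\le\frac\tau2\Gamma(u^2)$ in absolute value. Now apply (5). ∎

**Proof of Lemma 5.2.** Primes denote quantities at $\theta'$. On $\mathcal V$, define $C=\Pi\operatorname{diag}(x'/x)U'$. Lemma C.1(b) gives $DC=D'$. Since $\|\log x'-\log x\|_\infty\le\sqrt N\|\theta'-\theta\|\le1$,
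$$\|C-I\|=\|\Pi\operatorname{diag}(x'/x-1)U'\|\le2N^{3/2}\|\theta'-\theta\|.$$
The map $D$ is injective on $\mathcal V$. Exchanging $\theta$ and $\theta'$ therefore gives $C^{-1}$, which satisfies the same bound.

We have $S=D^\top\left(\begin{smallmatrix}0&M\\-M^\top&0\end{smallmatrix}\right)D$. Hence $S'=C^\top SC$, and
$$S'-S=S'(I-C^{-1})+(C^\top-I)S.$$
Let $\mathcal R=(\sqrt\nu I-S)^{-1}$. Skew-symmetry gives $\|\sqrt\nu\mathcal R\|\le1$ and $\|S\mathcal R\|=\|\mathcal RS\|\le1$. From $\mathcal R'-\mathcal R=\mathcal R'(S'-S)\mathcal R$ we get
$$\sqrt\nu\|\mathcal R'-\mathcal R\|\le\|I-C^{-1}\|+\|C-I\|\le4N^{3/2}\|\theta'-\theta\|.$$
The claim follows because $Q_\nu(S)=\nu\mathcal R^\top\mathcal R$. ∎

**Lemma C.2 (Smoothness).** *If $|r|\le1$, the first three derivatives of $J$ in $\theta$ have norms at most $1$, $1$ and $2\sqrt N$. Those of $B$ have norms at most $N^{3/2}$, $N$ and $N$.*

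*Proof.* By Banach's theorem, the norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal. So it suffices to differentiate along a unit direction $\xi$.

We have $v_s\le\|\xi(s,\cdot)\|^2/2$, and the third cumulant at $s$ is at most $\sqrt2v_s$ in absolute value. The log-probability $q$ of an episode therefore satisfies
$$|\dot q|\le\sqrt N,\qquad\mathbb E\dot q^2\le\tfrac12,\qquad|\ddot q|\le\tfrac12,\qquad|\dddot q|\le\tfrac1{\sqrt2}.$$
The derivatives of $J$ are $\mathbb E[r\dot q]$, $\mathbb E[r(\dot q^2+\ddot q)]$ and $\mathbb E[r(\dot q^3+3\dot q\ddot q+\dddot q)]$, which gives the first claim.

The gradient of $B$ has at most $N/2$ blocks, each of norm at most $\sqrt2m(s)\le\sqrt2N$. Its next two directional derivatives are, up to sign, the sums of the second and third cumulants weighted by $m(s)\le N$. ∎

### C.3 Proofs for Section 6.1

To cover Markov games, we let the mean payoffs change between iterations. The function $r_k$ is fixed at the start of iteration $k$, may depend on the past, and satisfies
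$$\|r_{k+1}-r_k\|_\infty\le N(\tau_k-\tau_{k+1}).\tag{6}$$
For both algorithms we prove the following statement.

**Tracking property.** *With probability at least $1-\delta$, for every $k$, every pair played in iteration $k$ has gap at most $N_0\tau_k$ in the game $r_k$.*

We use two standard bounds. Let $\varepsilon$ be the centered average of $b$ independent vectors of norm at most $a$, and let $\varsigma\ge a/\sqrt b$. Hoeffding's lemma and the bounded-differences inequality give, for all $w$ and all $\ell\ge1$,
$$\mathbb Ee^{\langle w,\varepsilon\rangle}\le e^{\varsigma^2\|w\|^2/2},\qquad\Pr\big(\|\varepsilon\|>3\varsigma\sqrt\ell\big)\le e^{-\ell}.\tag{7}$$

The linearized extragradient map is $T(A)=I+A+A^2$. For $y=(I+A)u$, direct expansion gives
$$\|T(A)u\|^2=\|u\|^2+2\langle Ay,y\rangle-\|Au\|^2+\|A^2u\|^2.\tag{8}$$
Suppose $\|A\|\le1/4$. If the symmetric part of $A$ is at most $-\mu I$, then (8) gives $\|T(A)\|\le1-\mu/2$. If $A$ is skew-symmetric, it gives $\|T(A)u\|^2\le\|u\|^2-\frac{15}{16}\|Au\|^2$.

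**Lemma C.3 (Noise does not accumulate).** *Let $0<\mu\le1/4$, $j_*=\lceil\log_2(1/\mu)\rceil$ and $\ell\ge j_*+1$. For $n\le k\le2n$, let $S_k$ be an $\mathcal F_k$-measurable skew-symmetric matrix with $\|S_k\|\le1/4$. Let $\zeta_k$ be $\mathcal F_{k+1}$-measurable, with $\mathbb E[e^{\langle w,\zeta_k\rangle}\mid\mathcal F_k]\le e^{\varsigma^2\|w\|^2}$ for all $w$. Define*
$$Y_n=0,\qquad Y_{k+1}=(1-\mu)T(S_k)Y_k+S_k\zeta_k.$$
*Outside an event of probability at most $n(j_*+1)e^{-\ell}$, the following holds for every $k_*\le2n$. If*
$$\|\zeta_k\|\le\beta:=4\varsigma\sqrt\ell\quad\text{and}\quad\sup_\nu\|Q_\nu(S_{k+1})-Q_\nu(S_k)\|\le\mu/30\qquad\text{for all }n\le k<k_*,$$
*then $\bar Y:=\max_{k\le k_*}\|Y_k\|\le16\varsigma\ell$.*

*Proof.* For $0\le j\le j_*$, let $\nu_j=2^j\mu<2$. Writing $Q=Q_{\nu_j}(S_k)$, define
$$W_k^j=Y_k^\top QY_k,\qquad\Delta_k^j=Y_k^\top QS_k^\top S_kY_k,\qquad w_k^j=2(1-\mu)S_k^\top QT(S_k)Y_k.$$
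The matrices in these expressions commute. Since $\|T(S_k)\|\le1$ and $Q^2\preceq Q$, we have $\|w_k^j\|^2\le4\Delta_k^j$.

*Step 1: the martingale terms.* Put $\Xi_k^j=\langle w_k^j,\zeta_k\rangle-\Delta_k^j/4$. By the last bound, $\exp(\Xi_k^j/(16\varsigma^2))$ has conditional mean at most one. Apply Ville's maximal inequality for each $j$ and each starting index $i$. Outside an event of the stated probability,
$$\sum_{l=i}^{k-1}\Xi_l^j\le16\varsigma^2\ell=\beta^2\qquad\text{for all }j\text{ and }n\le i\le k\le2n.\tag{9}$$
The rest of the proof is deterministic.

*Step 2: one scale.* Expand $Y_{k+1}^\top QY_{k+1}$. Use (8) on $Q^{1/2}Y_k$, the bound $S_k^\top QS_k\preceq\nu_jI$, and $\frac{15}{16}(1-\mu)^2\ge\frac12$. Then account for the change in $Q$. For $k<k_*$, this gives
$$W_{k+1}^j\le W_k^j-\Big(\mu W_k^j+\frac{\Delta_k^j}4\Big)+\Xi_k^j+a_j,\qquad a_j=\nu_j\beta^2+\frac{\mu\bar Y^2}{30}.\tag{10}$$

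*Step 3: neighboring scales.* For $y\ge0$,
$$\frac\nu{\nu+y}-\frac{\nu/2}{\nu/2+y}=\frac{\nu y}{(\nu+y)(\nu+2y)}\le\frac y{\nu+y}.$$
Applying this to the eigenvalues of $S_k^\top S_k$ gives
$$\Delta_k^j\ge\nu_j(W_k^j-W_k^{j-1})\qquad(j\ge1).\tag{11}$$

*Step 4: induction over scales.* Define $c_{-1}=0$, $h_j=c_{j-1}+4a_j/\nu_j$ and $c_j=h_j+a_j+\beta^2$. We claim that $W_k^j\le c_j$ for all $k\le k_*$.

Whenever $W_l^j>h_j$, the parenthesis in (10) is at least $a_j$. For $j=0$ this holds because $\nu_0=\mu$. For $j\ge1$ it follows from (11) and the claim at scale $j-1$. Given $k$, let $i\le k$ be the last index with $W_i^j\le h_j$, which exists because $Y_n=0$. Summing (10) from $i$ and using (9) gives $W_k^j\le h_j+a_j+\beta^2$, as claimed.

Finally, $c_j-c_{j-1}\le6a_j/\nu_j+\beta^2=7\beta^2+2^{-j}\bar Y^2/5$. Since $\nu_{j_*}\ge1$, we have $W_k^{j_*}\ge\frac{16}{17}\|Y_k\|^2$. Therefore
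$$\tfrac{16}{17}\bar Y^2\le7\ell\beta^2+\tfrac25\bar Y^2,$$
which gives $\bar Y\le4\beta\sqrt\ell=16\varsigma\ell$. ∎

**Proof of Theorem 6.1.** Let $f_k=\alpha g_k$, where $g_k$ is the field for $(r_k,\tau_k)$. Put $G_k=f_k(\theta_k)$ and $\lambda_k=\alpha\tau_k=k_0/(8Nk)$. Lemma C.2 gives $\|\nabla f_k\|\le1/4$ and $\|\nabla^2f_k\|\le1$ everywhere.

We work in blocks $n\le k<2n$, for $n=k_0,2k_0,4k_0,\dots$. In one block, put
$$\mu=\frac{\lambda_{2n}}{2N}=\frac{k_0}{32N^2n},\qquad\rho=\frac{\alpha k_0}n=\frac\mu{1000N^{3/2}},\qquad\ell=\ell_n.$$
We show that, on a good event,
$$\|G_n\|\le\rho\quad\Longrightarrow\quad\max_{n\le k\le2n}\|G_k\|\le2\rho\ \text{ and }\ \|G_{2n}\|\le\rho/2.\tag{12}$$
This propagates from each block to the next. Its premise holds in the first block, because $\nabla B=0$ initially and so $\|G_{k_0}\|\le\alpha$.

*Step 1: the good event.* Let $\varepsilon_k$ and $\varepsilon_k'$ be $\alpha$ times the sampling errors in the two updates (1). Conditionally on the preceding batches, each satisfies (7) with
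$$\varsigma=\alpha\sqrt{N/b_n}\le\frac\rho{30000N^3\ell}.$$
Let $S_k=\alpha S(\theta_k)$, computed with the payoffs $r_n$ of the start of the block. Let $\zeta_k=S_k\varepsilon_k+\varepsilon_k'$. By the tower rule, $\zeta_k$ satisfies the moment condition of Lemma C.3. Define $Y_k$ as in that lemma.

Since $1/n\le\mu\le1/4$, we have $j_*+1\le\min\{\ell,n\}$. The good event is that the conclusion of Lemma C.3 holds and that all $\|\varepsilon_k\|,\|\varepsilon_k'\|\le3\varsigma\sqrt\ell$. On it, $\|\zeta_k\|\le\beta$. It fails with probability at most $2n^2e^{-\ell}\le2\delta/n$, and these probabilities sum to at most $\delta$ over the blocks.

*Step 2: consequences of a small gradient.* Suppose that $\|G_l\|\le2\rho$ for $n\le l\le k<2n$. For these indices,
$$\|\theta_l'-\theta_l\|\le3\rho,\qquad\|f_l(\theta_l')\|\le3\rho,\qquad\|\theta_{l+1}-\theta_l\|\le4\rho.\tag{13}$$
Lemma 5.2 holds for all $\nu$, so it also applies to $\alpha S$. It bounds each change in $Q_\nu(S_l)$ by $32N^{3/2}\rho\le\mu/30$. Lemma C.3 then gives
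$$\|Y_l\|+\beta\le20\varsigma\ell\le\frac\rho{1500N^3}\qquad(l\le k+1).\tag{14}$$

Let $A_k=\nabla f_k(\theta_k)$. Since $2\sqrt N\rho\le\lambda_k/2$, Lemma 5.1 applies at $\theta_k$. The symmetric part of $A_k$ is at most $-\mu I$, so $\|T(A_k)\|\le1-\mu/2$. By (6) and Lemma C.2, the skew part of $A_k$ is within $N\lambda_n$ of $S_k$. Hence
$$\|A_k-S_k\|\le2N^2\lambda_n+N\lambda_n\le\Lambda:=12N^3\mu.$$

*Step 3: the recursion.* Two Taylor expansions at $\theta_k$, together with (13), give
$$G_{k+1}=T(A_k)G_k+A_k^2\varepsilon_k+A_k\varepsilon_k'+e_k,\qquad\|e_k\|\le10\rho^2+\sup_\theta\|f_{k+1}(\theta)-f_k(\theta)\|.$$
The first term of this bound is at most $\mu\rho/100$. By (6), Lemma C.2 and the choice of $k_0$, the second is at most
$$2N^{3/2}(\lambda_k-\lambda_{k+1})\le8N^{5/2}\mu/n\le\mu\rho/50.$$

Put $Z_k=G_k-Y_k$. Subtracting the recursion for $Y_k$ gives
$$Z_{k+1}=T(A_k)Z_k+\big[T(A_k)-(1-\mu)T(S_k)\big]Y_k+(A_k^2-S_k^2)\varepsilon_k+(A_k-S_k)\varepsilon_k'+e_k.$$
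Since $\|A_k^2-S_k^2\|\le\Lambda/2$, the three middle terms have total norm at most $2\Lambda(\|Y_k\|+\beta)$. By (14), this is at most $\mu\rho/50$. Thus
$$\|Z_{k+1}\|\le(1-\mu/2)\|Z_k\|+\mu\rho/20.$$
The same inequality holds at the earlier indices of the block. Unrolling it and using (14),
$$\|G_{k+1}\|\le(1-\mu/2)^{k+1-n}\rho+\rho/5.$$
This closes the induction on $k$. Since $(1-\mu/2)^n\le1/8$, it also proves (12).

*Step 4: the rate.* By (12) and (13), both points played in iteration $k$ satisfy $\|g_k\|_1\le3\sqrt N\rho/\alpha\le\tau_k$. Lemma 4.2 gives the tracking property.

If episode $t$ belongs to iteration $k$, then $t\le2kb_k$ and $k\le k_0+t$. Hence $(k_0/k)^3=O(N^{13}\ell_k^2/t)$ and $\ell_k=O(\log(Nt/\delta))$. Substituting in $N\tau_k=4000N^{7/2}k_0/k$ proves the theorem. ∎

### C.4 Proofs for Section 6.2

**Lemma C.4 (Local norms).** *Let $z,w$ be tangent, and let $\|\cdot\|_x^*$ be the norm dual to $\|\cdot\|_x$.*

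*(a) A linear functional $\phi$ with logit representation $e=D^\top\phi$ satisfies $\|e\|/N\le\|\phi\|_x^*\le\sqrt N\|e\|$.*

*(b) We have $\|z/x\|_\infty\le\|z\|_x$ and $\|\nabla_xB\|_x^*\le2N$.*

*(c) If $\|z\|_x\le1/2$, then $x+z$ is a positive plan, and*
$$\big|\|w\|_{x+z}^2-\|w\|_x^2\big|\le12N\|z\|_x\|w\|_x^2,$$
$$\big|\langle\nabla_xB(x+z)-\nabla_xB(x),w\rangle+\langle z,w\rangle_x\big|\le4N\|z\|_x^2\|w\|_x.$$

*(d) For any mean payoffs $r$, possibly signed, $\|\nabla_{x_i}J\|_x^*\le\|r\|_\infty$ and $|w_1^\top Mw_2|\le\|r\|_\infty\|w_1\|_x\|w_2\|_x$.*

*Proof.* Every tangent vector is $D\xi$ for some $\xi\in\mathcal V$. So (a) follows from (5), and the first part of (b) from (4).

Next, $|\Gamma(y)|\le2N\|y\|_\infty$ and $\langle\nabla_xB,w\rangle=\Gamma(w/x)$, which completes (b). For (c), put $u=z/x$ and apply the same bound on $\Gamma$. Use $|(1+u)^{-2}-1|\le6|u|$ and $|(1+u)^{-1}-1+u|\le2u^2$, both valid for $|u|\le1/2$.

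For (d), each expression is an expectation over leaves of $r$ times one or two entries of $w/x$. ∎

**Proof of Theorem 6.2.** In Steps 1–4, the constants in $O(\cdot)$ do not depend on $c$. Note that $N\kappa=ch$.

By (7), Lemma C.4(a) and a union bound, with probability at least $1-\delta$ every estimate of a block $\varphi_i$ has error at most $\kappa^2h/(2\sqrt N)$. We work on this event. Every probe matrix $\widehat O_j$ or $\widehat O_j^\chi$ then has Frobenius error at most $\kappa^2$.

We prove by induction that, at the start of every iteration,
$$\|\varphi\|\le h,\qquad\text{and all singular values of }X_1,X_2\text{ lie in }[1/2,2].\tag{15}$$
Initially $\nabla_xB=0$ on tangent vectors. Lemma C.4(d) gives $\|\varphi\|\le\sqrt2/\tau_0\le h$ and $\|\widetilde M\|\le h/2$, so (15) holds.

We will use $L^\top L\succeq I$ and $L_1^\top L_2=0$. Because $J$ is bilinear, Lemma C.4(c) gives, in the coordinates at $x$,
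$$\|\varphi(x+z)-\varphi(x)+Lz\|\le4N\|z\|^2\qquad(\|z\|\le1/2).\tag{16}$$

*Step 1: every experiment is safe.* Each pair played is $x+z$ with $\|z\|\le\|Lz\|\le6h$. By (16) and Lemma C.4(c), its residual has dual norm $O(h)$ at $x+z$. Lemma C.4(a) gives $\|g\|_1=O(N^{3/2}h)\tau_k\le\tau_k$ for small $c$. By Lemma 4.2, its gap is at most $N_0\tau_k$.

*Step 2: decoding.* By (15), no signaled entry is clipped. Suppose first that $\|\widehat O_j\|_F\ge\kappa$. Each entry is then decoded with error at most
$$\|\widehat O_j^\chi-\chi\widehat O_j\|_F/\|\widehat O_j\|_F\le4\kappa.$$

Otherwise $\|O_j\|\le2\kappa$. The singular values of $X_j$ are at least $1/2$, so those of its block $E_j$ are at least $1/4$. It follows that $\|\widetilde M\|\le8\kappa$ and $\|O_i\|\le16\kappa$. The vector $\varphi_j$ enters $X_i^\top\varphi$ only through $O_i^\top\varphi_j$. Replacing both $O_i$ and $\varphi_j$ by zero therefore causes an error $O(\kappa)$.

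In both cases,
$$\|\widehat X_i-X_i\|+\|\widehat X_i^\top\hat\varphi^{(i)}-X_i^\top\varphi\|=O(N\kappa)=O(ch).\tag{17}$$

*Step 3: the Newton step.* The ranges of $X_1$ and $X_2$ are orthogonal and span the whole space. So the vectors $u_i=(X_i^\top X_i)^{-1}X_i^\top\varphi$ satisfy $X_1u_1+X_2u_2=\varphi$. By (15) and (17), the players compute the $u_i$ with error $O(ch)$. Their joint move $z$ thus satisfies $\|Lz-\varphi\|=O(ch)$ and $\|z\|\le2h$. By (16),
$$\|\varphi(x+z)\|=O(ch+Nh^2)=O(ch).$$

Passing to the norm at $x+z$ multiplies this by $1+O(Nh)$. Replacing $\tau_k$ by $\tau_{k+1}$ replaces the residual $\varphi$ by $(\varphi-\kappa\nabla_xB)/(1-\kappa)$. Changing the payoffs adds $O(N\kappa)$, by (6) and Lemma C.4(d). With Lemma C.4(b), the new residual is $O(ch)$, which is at most $h$ for small $c$.

*Step 4: the bases.* By (17), the matrix $X_i(\widehat X_i^\top\widehat X_i)^{-1/2}$ has singular values $1\pm O(ch)$. For a tangent vector $w$ of player 1,
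$$\|L_1w\|^2=\|w\|_x^2+\big(\|M^\top w\|_x^*/\tau\big)^2,$$
and symmetrically for player 2. By Lemma C.4(c, d), the updates of $x$, $\tau$ and $r$ change $\|L_iw\|$ by a factor $1\pm O(Nh+N\kappa)=1\pm O(c)$. This restores (15) and proves the tracking property.

*Step 5: the rate.* Now fix $c$. Then $b_k=O(N^{19}\ell_k/\tau_k^2)$. If episode $t$ belongs to iteration $k$, a geometric sum gives
$$t\le4N^3\sum_{l\le k}b_l=O(N^{25}\ell_k/\tau_k^2).$$
For $k\ge1$ we also have $t\ge b_{k-1}\ge(1-\kappa)^{-2(k-1)}$, so $k=O(N^3\log(t+2))$. Solving the displayed bound for $N\tau_k$ proves the theorem. ∎

### C.5 Proofs for Section 6.3

**Proof of Theorem 6.3.** For a function $V$, the *local game* at state $s$ has mean payoffs $\mathbb E[(1-\gamma)R+\gamma V(s')\mid s,a,b]$. By Shapley's theorem [23], the value $V^*(s)$ of the Markov game is the value of the local game for $V^*$.

*Step 1: the local games.* The critic's update enforces (6). By the strong Markov property, the samples used at a given state in one batch are independent and identically distributed, given the past. The tracking property therefore applies to each copy. With probability at least $1-\delta/3$, every pair played in iteration $k$ has gap at most $K\tau_k$ in every local game for $V_k$.

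*Step 2: the critic.* Both schedules satisfy $b_k\tau_k^2\ge\ell_k$ and $\sum_k2e^{-2\ell_k}\le\delta/(3|\mathcal X|)$. By Hoeffding's inequality, with probability at least $1-\delta/3$, every $\widehat V_k(s)$ is within $\tau_k$ of its conditional mean. That mean is within $K\tau_k$ of the value of the local game. Hence
$$\|\widehat V_k-V^*\|_\infty\le\gamma\|V_k-V^*\|_\infty+(K+1)\tau_k.$$

We claim that $\|V_k-V^*\|_\infty\le N\tau_k$. This holds initially, because the first weight exceeds one. Suppose it holds at $k$. Both schedules satisfy $\tau_{k+1}/\tau_k\ge1-1/N\ge(1+\gamma)/2$, so
$$\|\widehat V_k-V^*\|_\infty\le\tfrac{1+\gamma}2N\tau_k\le N\tau_{k+1}.$$
The interval $V^*(s)\pm N\tau_{k+1}$ thus contains $\widehat V_k(s)$, and its distance from $V_k(s)$ is at most $N(\tau_k-\tau_{k+1})$. The critic's update lands in this interval, which proves the claim.

*Step 3: exploitability.* In the local games for $V^*$, every pair played has gap at most $K\tau_k+2N\tau_k\le3N\tau_k$. Each policy therefore secures $V^*(s)$ up to $3N\tau_k$ in one step, against every reply. Iterating this inequality bounds the gap in the Markov game by $6N\tau_k/(1-\gamma)=O(N^2\tau_k)$.

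*Step 4: elapsed time.* Within a batch, Markov's inequality shows that the wait for a given state exceeds $q\lceil2t_{\rm hit}\rceil$ with probability at most $2^{-q}$, for every integer $q\ge1$. Take a union bound over states, visits, batches and iterations. With probability at least $1-\delta/3$, every batch of every iteration $k$ lasts
$$O\big(t_{\rm hit}\,b_k\log(N|\mathcal X|(k+1)b_k/\delta)\big)$$
steps. If time $t$ belongs to iteration $k$, this logarithm is $O(\log(N|\mathcal X|t/\delta))$. The bounds on $N\tau_k$ from the two preceding proofs therefore hold with $t$ replaced by $t/t_{\rm hit}$, up to logarithms. Multiplying them by $N$ gives the two stated rates. ∎
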